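# Sharp finite cost conditions for an undamped bilinear wave equation on an infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which initial states of the undamped Dirichlet wave equation $\ddot y=\Delta y+uy$ admit a bounded control $u(t,x)$ of finite quadratic cost on $(0,\infty)$, and hence an optimal control. On every bounded domain, in every dimension, we construct such a control for all data in the $\ell^1$ Besov refinement of the energy space. Every Sobolev space below the energy level contains data of infinite cost. On rectangular boxes of dimension at least two, generic finite-energy data have infinite cost for every bounded control, and $\ell^1$ cannot be replaced by any $\ell^q$ with $q>1$. For the string we obtain an exact characterization: the optimal cost is finite if and only if the sum of the initial slope and velocity, after odd reflection of the data, belongs to the real Hardy space $\mathcal H^1$. When the Hardy norm is at most one, the optimal cost is comparable to it.

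**Keywords:** Bilinear control, wave equation, infinite horizon, value function, Hardy space.

**2020 Mathematics Subject Classification:** 49J20, 93D15, 35L05, 42B30

## 1. Introduction

Vibrations can be suppressed by modulating the stiffness of a structure. The simplest model is the oscillator
$$\ddot y+\lambda^2y=uy .$$
Heuristically, a modulation of size $k$ halves the amplitude $a$ in a time of order $\lambda/k$. This has a quadratic cost of about $\lambda(a^2+k^2)/k$, which is at best of order $\lambda a$, the square root of the energy. An elastic body has infinitely many such modes, coupled by the control, and it is unclear whether all of them can be brought to rest at a finite total cost.

El Mezegueldy and Dardour [11] studied infinite-horizon bilinear control of the damped equation $\ddot y+\dot y=\Delta y+uy+f$. In their model the damping already makes the uncontrolled state square integrable. We remove the damping, so that all decay must come from the control. For a bounded open set $\Omega\subset\mathbb R^n$ and $Q=(0,\infty)\times\Omega$, consider
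$$\begin{cases}\ddot y=\Delta y+uy&\text{in }Q,\\ y=0&\text{on }(0,\infty)\times\partial\Omega,\\ (y,\dot y)(0)=z_0=(y_0,y_1).\end{cases}\tag{1.1}$$
Given any constants $M,\gamma>0$, let
$$\mathcal U_{\rm ad}=\{u\in L^\infty(Q):|u|\le M\},\qquad J(u;z_0)=\frac12\int_0^\infty\!\!\int_\Omega(y^2+\gamma u^2)\,dx\,dt .$$
The problem is
$$V(z_0)=\inf_{u\in\mathcal U_{\rm ad}}J(u;z_0).\tag{P}$$
The zero control has infinite cost whenever $z_0\ne0$. The first question about (P) is therefore where $V$ is finite.

Let $A$ be the positive Dirichlet Laplacian and $\Lambda=A^{1/2}$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_k$. Put $\mu_i=2^i\lambda_1$ for $i\ge0$, and let $P_i$ be the spectral projector of $\Lambda$ on $[\mu_i,2\mu_i)$. Writing $\|\cdot\|$ for the $L^2(\Omega)$ norm, we use the spaces defined by
$$\|z_0\|_{X_s}^2=\|\Lambda^sy_0\|^2+\|\Lambda^{s-1}y_1\|^2,\qquad \|z_0\|_{\mathcal B_q}^q=\sum_{i\ge0}\|P_iz_0\|_{X_1}^q .$$
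Thus $X_0=L^2\times H^{-1}$, the energy space is $X_1=\mathcal B_2=H^1_0\times L^2$, and $X_s\subset\mathcal B_1$ for all $s>1$. We prove the following.

- **Every bounded domain** (Theorem 3.2 and Proposition 4.1). The value is finite and attained on $\mathcal B_1$. It is infinite at some points of $X_s$ for each $0\le s<1$.
- **Rectangular boxes with $n\ge2$** (Theorem 4.4). For $1<q<\infty$, only a meagre subset of $\mathcal B_q$ admits a bounded control of finite cost. This applies in particular to the energy space.
- **The string** (Theorem 5.1). For $z_0\in X_0$, extended oddly to the circle, $V(z_0)<\infty$ if and only if $y_0'+y_1\in\mathcal H^1$. In particular, finite energy is sufficient.

The main difficulty is that the control disappears from the linearization at the origin. It acts only where the state is nonzero, so removing one part of the vibration weakens its effect on the rest.

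Our feedback in arbitrary dimension rests on a nonquadratic corrector to the energy, combined with weights built from a frequency envelope in the sense of Tao [18]. The obstruction on boxes uses waves that remain concentrated for a long time before dispersing, and a counting argument of the type introduced by Zygmund and Bourgain [19, 4]. For the string, necessity follows from a stopping-time estimate for a maximal function of the kind studied in [10]. For sufficiency we create auxiliary oscillations on which the control can act, in the spirit of Coron's return method [9], and adapt them to an atomic decomposition of the data.

Finite-horizon bilinear problems for plates and waves go back to Bradley and Lenhart [5] and Liang [13]. On an infinite horizon, Breiten, Kunisch and Pfeiffer [6] proved local smoothness of the value function when the linearized system is stabilizable. That hypothesis fails here, and so does the conclusion (Remark 3.3). In finite dimensions, Ryan [16] obtained optimal feedbacks by adding suitable state penalties to the quadratic cost.

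For the undamped string with a scalar control $u(t)$, Ball and Slemrod [2] proved weak stabilization. Müller [14] proved that the convergence is strong but can be arbitrarily slow. The usual polynomial rates for bilinear feedback rely on an observation inequality that cannot hold for a compact control operator; see [15, Remarks 4.8]. The distributed feedback $u=-y\dot y$ gives the degenerately damped string, which is not uniformly stable [1]. Beauchard, Perrin and Pozzoli [3] recently obtained approximate controllability results for bilinear waves on tori. These results do not decide whether $J$ can be finite. To our knowledge, no sharp finite cost condition was previously known for (P), even when $n=1$.

Section 2 treats the state equation and existence of minimizers. Section 3 constructs the feedback, Section 4 proves the obstructions, and Section 5 treats the string. Section 6 concludes.

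## 2. The state equation and existence of optimal controls

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Omega,M,\gamma$. We write
$$z(t)=(y(t),\dot y(t)),\qquad a(t)=\|z(t)\|_{X_0}.$$
The free wave group $S(t)$ is unitary on each $X_s$. For $u\in\mathcal U_{\rm ad}$, $s\in\{0,1\}$ and $z_0\in X_s$, the equation
$$z(t)=S(t)z_0+\int_0^tS(t-t')(0,uy)(t')\,dt'\tag{2.1}$$
has a unique solution in $C([0,\infty);X_s)$. This is what we mean by a solution of (1.1). Grönwall's inequality gives
$$e^{-Ct}\|z_0\|_{X_s}\le\|z(t)\|_{X_s}\le e^{Ct}\|z_0\|_{X_s}.\tag{2.2}$$
Let $J_T$ and $V_T$ denote the cost and the value on $(0,T)$.

**Lemma 2.1.** *Each $V_T$ is continuous on $X_0$, and $V_T\uparrow V$ as $T\to\infty$. In particular, $V$ is lower semicontinuous on $X_0$. The infimum in (P) is attained whenever it is finite.*

**Proof.** By (2.2), $J_T(u;\cdot)$ is locally Lipschitz on $X_0$, uniformly in $u$. This gives continuity.

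Fix $z_0$. The integral in (2.1) is bounded in $C([0,T];X_1)$, so its first component ranges over a relatively compact subset of $C([0,T];L^2)$. Weak-$*$ convergence of admissible controls therefore implies convergence of the states in $C([0,T];L^2)$. Hence $J_T$ is weak-$*$ lower semicontinuous on the weak-$*$ compact set $\mathcal U_{\rm ad}$.

Let $u_k$ minimize $J_k$ and let $\bar u$ be a subsequential weak-$*$ limit. Then $J_T(\bar u)\le\sup_kV_k\le V$ for every $T$. Letting $T\to\infty$ proves the remaining claims. $\square$

The next lemma collects the consequences of finite cost that we need.

**Lemma 2.2.** *Let $z_0\in X_0$, $u\in\mathcal U_{\rm ad}$ and $J(u;z_0)<\infty$. Then for $T\ge0$,*
$$a(T)^2\le C\int_T^{T+1}\|y\|^2dt,\qquad \|z(T)\|_{X_{1/2}}^2\le C\int_T^\infty\|y\|^2dt.\tag{2.3}$$
*In particular, $a\in L^2(0,\infty)$ and $a(t)\to0$. For every free wave $p$ of finite energy,*
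$$|\langle y_1,p(0)\rangle-\langle y_0,\dot p(0)\rangle|\le\int_0^T\!\!\int_\Omega|uyp|+a(T)\,\|(p,\dot p)(0)\|_{X_1}.\tag{2.4}$$

**Proof.** Let $\tilde y$ be the free wave with state $z(T)$ at time $T$. Since $\int_0^1\cos^2(\lambda t+\vartheta)\,dt\ge c$ for all $\lambda\ge\lambda_1$ and all $\vartheta$, we have $a(T)^2\le C\int_T^{T+1}\|\tilde y\|^2$. By (2.1), $\|y-\tilde y\|\le C\int_T^{T+1}\|y\|$ on $[T,T+1]$. This proves the first estimate.

For a spectral projector $P$ of finite rank,
$$\Big|\frac d{dt}\|Pz\|_{X_{1/2}}^2\Big|=2|\langle P(uy),\Lambda^{-1}\dot y\rangle|\le2Ma^2 .$$
Integrate over $(T,\infty)$ and let $P$ increase to the identity to obtain the second estimate. Finally, (2.4) follows from $\frac d{dt}(\langle\dot y,p\rangle-\langle y,\dot p\rangle)=\langle uy,p\rangle$. $\square$

## 3. A feedback of finite cost in every dimension

### 3.1. The corrected energy

Define
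$$G(r,s)=\frac{r^3s}{r^2+s^2},\qquad G(0,0)=0 .$$
Its partial derivatives are
$$G_1=\frac{r^2s(r^2+3s^2)}{(r^2+s^2)^2},\qquad G_2=\frac{r^3(r^2-s^2)}{(r^2+s^2)^2}.$$
They are homogeneous of degree one and smooth away from the origin, hence globally Lipschitz. Moreover,
$$|G|\le\tfrac12r^2,\quad |G_1|\le\tfrac32|r|,\quad|G_2|\le|r|,\quad sG_1+rG_2=\frac{r^2(r^4+3s^4)}{(r^2+s^2)^2}\ge\tfrac34r^2.\tag{3.1}$$
For $k>0$ and $\mu\ge\lambda_1$, consider
$$\ddot y+Ay=v,\qquad v=-kG_1(y,\mu w),\qquad w=A^{-1}\dot y.\tag{3.2}$$
The map $z\mapsto v$ is globally Lipschitz from $X_1$ to $L^2$, so (3.2) is globally well posed in $X_1$. By (3.1), $v=uy$ with $|u|\le\frac32k$, where we set $u=0$ on $\{y=0\}$. Put
$$H=\mu^2a^2+2k\int_\Omega G(y,\mu w)\,dx-\tfrac34k\mu\langle y,w\rangle .$$

**Lemma 3.1.** *There is $k_*>0$, depending only on $\Omega$, such that for $k\le k_*$ and $\mu\ge\lambda_1$ the solutions of (3.2) satisfy*
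$$\tfrac12\mu^2a^2\le H\le\tfrac32\mu^2a^2,\qquad 2\langle v,\dot y\rangle+\dot H\le-\tfrac12k\mu a^2 .$$

**Proof.** The first claim follows from $|H-\mu^2a^2|\le2k\lambda_1^{-2}\mu^2a^2$. For the second, use $\dot w=-y+A^{-1}v$ to compute
$$\frac d{dt}a^2=2\langle v,w\rangle,\qquad \frac d{dt}\int_\Omega G=\langle G_1,\dot y\rangle+\mu\langle G_2,-y+A^{-1}v\rangle,$$
$$\frac d{dt}\langle y,w\rangle=\|\Lambda^{-1}\dot y\|^2-\|y\|^2+\langle y,A^{-1}v\rangle .$$
The terms $\langle G_1,\dot y\rangle$ cancel, and we obtain
$$2\langle v,\dot y\rangle+\dot H\le-2k\mu\int_\Omega(\mu wG_1+yG_2)-\tfrac34k\mu\big(\|\Lambda^{-1}\dot y\|^2-\|y\|^2\big)+Ck^2\mu\|y\|^2 .$$
By (3.1), the right side is at most $-k\mu(\frac34-Ck)a^2$. $\square$

### 3.2. Switching between frequencies

We now apply (3.2) successively with $\mu=\mu_0,\mu_1,\dots$, using gains tuned to the initial state.

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^n$ be any bounded open set and $z_0\in\mathcal B_1$. There is a control $u\in\mathcal U_{\rm ad}\cap L^2(0,\infty;L^\infty(\Omega))$ such that $\|z(t)\|_{X_1}\to0$ and*
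$$J(u;z_0)\le C\|z_0\|_{\mathcal B_1}\big(1+\|z_0\|_{\mathcal B_1}\big).$$
*Consequently, (P) has an optimal control of finite cost.*

**Proof.** Assume $B=\|z_0\|_{\mathcal B_1}>0$.

**Step 1: Definition of the control.** Let $e_i(t)=\|P_iz(t)\|_{X_1}$. For a constant $\eta\in(0,\frac18]$, to be fixed in Step 2, set
$$c_i=\sum_{l\ge0}2^{-\eta|i-l|}e_l(0).$$
Then
$$e_i(0)\le c_i\le B,\qquad 2^{-\eta|i-j|}\le c_j/c_i\le2^{\eta|i-j|},\qquad\sum_ic_i\le CB/\eta.\tag{3.3}$$
Let $k_j=\theta c_j/\mu_j$, where $\theta=c/(1+B)$ and $c$ is so small that $k_j\le\min(k_*,2M/3)$. Let $H_j$ be the functional $H$ with parameters $k_j,\mu_j$. With $\chi_l=1-2^{-\max(l,0)/8}$, define
$$E_j=\sum_i\frac{1+\eta\chi_{i-j}}{c_i}\,e_i^2,\qquad D_j=E_j-E_{j+1},\qquad L_j=E_j+\frac{H_j}{c_j}.$$
By (3.3),
$$c_jD_j\ge(2^{1/8}-1)\,\eta\sum_{i>j}2^{-(i-j)/4}e_i^2.\tag{3.4}$$

Set $t_0=0$. From time $t_j$, use (3.2) with parameters $k_j,\mu_j$ until the first time $t_{j+1}\ge t_j$ at which
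$$16\mu_j^2a^2\le c_jD_j+c_j^2.\tag{3.5}$$

The series $E_j$ converge at time zero by (3.3). On bounded time intervals involving finitely many stages, $v$ is bounded in $H^1_0$, because $G_1$ is Lipschitz and vanishes at the origin. Thus $\frac d{dt}e_i^2=2\langle P_iv,P_i\dot y\rangle=O(2^{-i})$, while $c_i^{-1}=O(2^{i/8})$. The series therefore remain finite and can be differentiated term by term.

**Step 2: Dissipation within a stage.** Let $t_j<t<t_{j+1}$, and write $k=k_j$, $\mu=\mu_j$. Constants in this step are independent of $\eta$. We have
$$c_j\dot L_j=2\langle v,\dot y\rangle+\dot H_j+2\sum_ir_i\langle P_iv,P_i\dot y\rangle,\qquad r_i=\frac{c_j}{c_i}(1+\eta\chi_{i-j})-1 .$$
Convexity gives $2^{\eta|l|}-1\le8\eta\,2^{|l|/8}$, so $|r_i|\le C\eta\,2^{|i-j|/8}$.

For $i\le j$, use $e_i\le2\mu_ia$ and $\|v\|\le\frac32ka$. These indices contribute at most $C\eta k\mu a^2$.

For $i>j$, the failure of (3.5) together with (3.4) gives
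$$e_i\le C\eta^{-1/2}2^{(i-j)/8}\mu a .$$
Let $v^{(i)}=-kG_1(\sum_{l\le i}P_ly,\mu w)$. Since $G_1$ is Lipschitz and $\|\nabla w\|\le a$,
$$\begin{aligned}\|P_iv\|&\le\mu_i^{-1}\|\nabla v^{(i)}\|+\|v-v^{(i)}\|\\&\le Ck\Big(\frac{\mu a+\sum_{l\le i}e_l}{\mu_i}+\sum_{l>i}\frac{e_l}{\mu_l}\Big)\le C\eta^{-1/2}2^{-7(i-j)/8}ka .\end{aligned}$$
Taking the geometric mean with $\|P_iv\|\le\frac32ka$ yields $\|P_iv\|\le C\eta^{-1/4}2^{-7(i-j)/16}ka$. Hence
$$\sum_{i>j}|r_i|\,\|P_iv\|\,e_i\le C\eta^{1/4}k\mu a^2\sum_{l>0}2^{-3l/16}.$$
Fix $\eta$ so small that the total error is at most $\frac14k\mu a^2$. Lemma 3.1 then gives
$$\dot L_j\le-\tfrac\theta4a^2.\tag{3.6}$$
The failure of (3.5) also gives $c_j\le4\mu_ja$. Since $L_j\ge0$, it follows from (3.6) that $t_{j+1}<\infty$. It also follows that
$$\|u(t)\|_{L^\infty}\le\tfrac32k_j\le6\theta a(t).\tag{3.7}$$

**Step 3: Summation over the stages.** At time $t_{j+1}$, (3.5) implies
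$$H_{j+1}/c_{j+1}\le12\mu_j^2a^2/c_j\le D_j+c_j .$$
Thus $L_{j+1}\le E_j+c_j\le L_j+c_j$ at that time. Also $L_0(0)\le4B$, by (3.3) and $\mu_0a(0)\le c_0$. Summing (3.6), we obtain
$$L_j(t_j)+\frac\theta4\int_0^{t_j}a^2dt\le CB .$$
In particular, $a(t_j)^2\le CB^2/\mu_j^2\to0$. The lower bound in (2.2) forces $t_j\to\infty$. The control is therefore defined for all time, and $\int_0^\infty a^2\le CB(1+B)$. With (3.7), this gives the cost bound and $u\in L^2(0,\infty;L^\infty)$.

Finally, $\|uy\|\le6\theta a^2$ is integrable, so $S(-t)z(t)$ converges in $X_1$. Its limit is zero because $a(t_j)\to0$. Lemma 2.1 provides an optimal control. $\square$

**Remark 3.3.** Let $0\ne z_0\in\mathcal B_1$. Take in (2.4) a bounded wave $p=\cos(\lambda_kt+\vartheta)\phi_k$ for which the left side is nonzero, and let $T\to\infty$. Together with Theorem 3.2, this shows that $V(\varepsilon z_0)$ is comparable to $|\varepsilon|$ as $\varepsilon\to0$, with constants depending on $z_0$. Thus $V$ is not differentiable at the origin.

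## 4. Data of infinite cost

### 4.1. Below the energy space

**Proposition 4.1.** *For every nonempty bounded open set $\Omega$ and every $0\le s<1$, there is $z_0\in X_s$ such that $J(u;z_0)=\infty$ for all $u\in L^\infty(Q)$.*

**Proof.** By Weyl's law, $N_i=\operatorname{rank}P_i\ge c\mu_i^n$ for $i\ge i_0$. The Dirichlet heat kernel is bounded by the Euclidean one, so $\sum_{\lambda_k<2\mu_i}\phi_k(x)^2\le C\mu_i^n$. Choose $r>2$ and $\varepsilon$ with $2/r<\varepsilon<1-s$. By Khintchine's inequality, the signs in
$$p_i(t)=N_i^{-1/2}\sum_{\mu_i\le\lambda_k<2\mu_i}\pm\cos(\lambda_kt)\phi_k$$
can be chosen so that $\|p_i\|_{L^r((0,\mu_i^2)\times\Omega)}\le C_r\mu_i^{2/r}$. Put $y_0=0$ and $y_1=\sum_{i\ge i_0}\mu_i^\varepsilon p_i(0)$. Then $z_0\in X_s$.

Suppose that a bounded control has finite cost. Then $uy\in L^1(Q)\cap L^2(Q)\subset L^{r'}(Q)$. For each $i$ there is $T\le\mu_i^2$ with $a(T)\le\|a\|_{L^2}/\mu_i$. Inequality (2.4) now gives $\mu_i^\varepsilon=O(\mu_i^{2/r})$, a contradiction. $\square$

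### 4.2. The energy space on a box

Let $\Omega$ be a rectangular box with $n\ge2$. After a dilation, which only changes $M$ and $\gamma$, we may assume $\Omega=\Omega'\times(0,\pi)$. For $\nu\ge1$, consider
$$\psi(t,x_n)=\sum_{1\le l\le\nu}d_l\sin(lx_n)e^{it\omega(l)},\qquad\omega(l)=\sqrt{\nu^2+l^2},\tag{4.1}$$
with real coefficients and $\|\psi(0)\|_{L^2(0,\pi)}=1$. The next lemma shows that a trajectory of finite cost cannot concentrate, on average, where $\psi$ is large.

**Lemma 4.2.** *Every admissible trajectory of finite cost satisfies*
$$\int_T^\infty\!\!\int_\Omega|y\psi|^2\le C\int_T^\infty\|y\|^2,$$
*with $C$ independent of the trajectory and of $T,\nu,\psi$.*

**Proof.** Fix $\chi\in C_c^\infty(\mathbb R)$ equal to one near zero, and let $\tilde y$ be the free wave with state $z(T)$ at time $T$. Set $Y(t)=y(t)$ for $t\ge T$ and $Y(t)=\chi((T-t)\Lambda^{-1})\tilde y(t)$ for $t<T$.

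For $t<T$, the $k$th coefficients of $Y$ and of $\ddot Y+AY$ are supported in an interval of length $C\lambda_k$. They are bounded by $C$ times the $X_0$ norm of the $k$th mode of $z(T)$. Their squared $L^2$ norms thus sum to at most $C\|z(T)\|^2_{X_{1/2}}$. By (2.3) and $|u|\le M$,
$$\int_{\mathbb R}\big(\|Y\|^2+\|\ddot Y+AY\|^2\big)dt\le C\int_T^\infty\|y\|^2dt.\tag{4.2}$$

Extend $Y$ oddly and periodically in $x_n$. Let $\widehat Y(\tau,m,k)$ be its Fourier transform in $t$ and $x_n$, expanded in the Dirichlet eigenfunctions of $\Omega'$, whose eigenvalues we denote by $\nu_m^2$. Let $Y_+$ be the part of $Y$ with $\tau>0$. Since $Y$ is real, $|Y|\le2|Y_+|$. Writing the sines in (4.1) as exponentials, we get
$$\widehat{Y_+\psi}(\tau,m,k)=\sum_{|l|\le\nu,\ \omega(l)<\tau}\tilde d_l\,\widehat Y(\tau-\omega(l),m,k-l),\qquad\sum|\tilde d_l|^2\le C.$$

Put $g(l)=(\tau-\omega(l))^2-\nu_m^2-(k-l)^2$. On the real interval where $|l|\le\nu$ and $\omega(l)<\tau$,
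$$g''=2(\omega')^2-2(\tau-\omega)\omega''-2\le-1 .$$
Hence $|g'|\ge1$ outside a subinterval of length at most two, and $g$ is monotone on each side of it. The sum of $(1+g(l)^2)^{-1}$ over the relevant integers is therefore bounded by an absolute constant. By Cauchy–Schwarz and Plancherel,
$$\|Y_+\psi\|_{L^2}^2\le C\sum_{m,k}\int\big(1+(\tau^2-\nu_m^2-k^2)^2\big)|\widehat Y(\tau,m,k)|^2d\tau .$$
Now apply (4.2). $\square$

We call a state *finite* if it is a finite combination of eigenmodes. Finite states have finite value by Theorem 3.2.

**Lemma 4.3.** *There is $c_*>0$ with the following property. For every finite state $z_0$ and every $\varepsilon>0$, there are arbitrarily large $\nu$ and finite states $\zeta$, with $\|\zeta\|_{X_1}=1$ and frequencies in $[\nu,\sqrt2\nu]$, such that*
$$V(z_0+\varepsilon\zeta)\ge V(z_0)+c_*\varepsilon .$$

**Proof.** Let $\varphi_\nu$ be a normalized product of sines on $\Omega'$ with eigenvalue $\nu^2$. These functions are uniformly bounded. Let $\psi_0$ be a normalized sine polynomial of degree at most $\nu$, and let $\psi$ be given by (4.1) with $\psi(0)=\psi_0$. Put
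$$\zeta=(0,\varphi_\nu\psi_0),\qquad p=\varphi_\nu\operatorname{Re}\psi .$$
Then $p$ is a free wave with $p(0)=\varphi_\nu\psi_0$ and $\dot p(0)=0$. Let $(u,y)$ be optimal for $z_0+\varepsilon\zeta$. By Lemma 4.2, for every $T$,
$$\int_T^\infty\!\!\int_\Omega|uyp|\le C_1\big(J(u)-J_T(u)\big),\tag{4.3}$$
where $C_1$ depends only on $\Omega,M,\gamma$. Set $c_*=1/(4C_1)$. We choose $T$, $\psi_0$ and $\nu$ in this order.

First choose $T$ with $V_T(z_0)>V(z_0)-c_*\varepsilon$. By (2.2) and the inequality $\sup_{x_n}|y|\le\int_0^\pi|\partial_{x_n}y|\,dx_n$,
$$\int_0^T\!\!\int_\Omega|uyp|\le K\sup_{t\le T}\|\psi(t)\|_{L^1(0,\pi)},\tag{4.4}$$
where $K$ depends on $z_0,\varepsilon,T$ but not on $\psi_0$ or $\nu$. Next choose $\psi_0$ so concentrated that $K\|\psi_0\|_{L^1}<\varepsilon/4$.

As $\nu\to\infty$, we have $e^{-it\nu}\psi(t)\to\psi_0$ uniformly for $t\le T$, and $\|\zeta\|_{X_0}\to0$. For large $\nu$, therefore, (4.4) is at most $\varepsilon/2$ and $V_T(z_0+\varepsilon\zeta)>V(z_0)-c_*\varepsilon$. We also take $\nu$ larger than all frequencies of $z_0$.

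The left side of (2.4) then equals $\varepsilon$. Letting the time in (2.4) tend to infinity and using (4.3), we find $J(u)-J_T(u)\ge2c_*\varepsilon$. Since $J_T(u)\ge V_T(z_0+\varepsilon\zeta)$, the claim follows. $\square$

**Theorem 4.4.** *Let $\Omega$ be a rectangular box in $\mathbb R^n$ with $n\ge2$, and let $1<q<\infty$. The set of $z_0\in\mathcal B_q$ for which some $u\in L^\infty(Q)$ has finite cost is meagre in $\mathcal B_q$. In particular, a dense $G_\delta$ set of data in $H_0^1(\Omega)\times L^2(\Omega)$ has infinite cost for every bounded control.*

**Proof.** Fix $M,N\in\mathbb N$. By Lemma 2.1, $\{V\le N\}$ is closed in $\mathcal B_q$. If it has an interior point, it contains a ball of some radius $r$ centered at a finite state.

Starting from this center, apply Lemma 4.3 $m$ times with $\varepsilon=\frac r3m^{-1/q}$. Each perturbation occupies at most two dyadic blocks, and we choose them in disjoint blocks. Their sum has norm at most $2\varepsilon m^{1/q}<r$, so the resulting state stays in the ball. Its value is at least $c_*m\varepsilon$, which exceeds $N$ for large $m$.

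Thus $\{V\le N\}$ is nowhere dense. Take the union over $M$ and $N$. $\square$

## 5. The exact condition for the string

Let $\Omega=(0,\pi)$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We extend states oddly and controls evenly to $\mathbb T$. The real Hardy space $\mathcal H^1$ consists of those $f\in L^1(\mathbb T)$ whose conjugate function is integrable. We use two classical facts, in their periodic form.

- **Maximal characterization** [12]. If $\varphi\in C_c^\infty(-1,1)$ has integral one and $\varphi_r=r^{-1}\varphi(\cdot/r)$, then $\|f\|_{\mathcal H^1}$ is comparable to $\|\sup_{0<r<1}|\varphi_r*f|\|_{L^1}$.
- **Atomic decomposition** [7, 8]. Every $f\in\mathcal H^1$ of mean zero is a sum $\sum s_jf_j$ with $\sum|s_j|\le C\|f\|_{\mathcal H^1}$, where $f_j$ has mean zero, is supported in an arc $I_j$, and satisfies $|f_j|\le|I_j|^{-1}$.

**Theorem 5.1.** *Let $\Omega=(0,\pi)$, $z_0\in X_0$, and $f=y_0'+y_1\in H^{-1}(\mathbb T)$. Then $V(z_0)<\infty$ if and only if $f\in\mathcal H^1$. In that case an optimal control exists and*
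$$c\|f\|_{\mathcal H^1}\le V(z_0)\le C\|f\|_{\mathcal H^1}\big(1+\|f\|_{\mathcal H^1}\big).$$

We work along characteristics. If $\ddot y-y_{xx}=v$, define the *profile* $F(t,\cdot)$, up to an additive constant, by $2F'(t,\xi)=(\dot y+y_x)(t,\xi-t)$. The prime denotes $\partial_\xi$. Then
$$y(t,x)=F(t,t+x)-F(t,t-x),\qquad\partial_tF'(t,\xi)=\tfrac12v(t,\xi-t),\qquad 2F'(0)=f.\tag{5.1}$$
For an arc $I$, let $\langle g\rangle_I$ be the mean of $g$ on $I$, and let $\|g\|_{p,I}=\langle|g|^p\rangle_I^{1/p}$. Put $\mathcal M_pg(\xi)=\sup_{I\ni\xi}\|g\|_{p,I}$, the supremum being over open arcs.

### 5.1. Necessity

**Proof of the lower bound in Theorem 5.1.** Let $J=J(u;z_0)<\infty$, and normalize $F(t)$ to have mean zero.

**Step 1: Estimates along characteristics.** The norm $\|F(t)\|_{L^2}$ is a constant multiple of $a(t)$, so it tends to zero. Since $uy\in L^1(Q)$, (5.1) gives
$$F'(t,\xi)=-\frac12\int_t^\infty(uy)(s,\xi-s)\,ds,$$
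and $F\in C([0,\infty);W^{1,1}(\mathbb T))$. With norms taken over $t\in(0,\infty)$, define
$$\alpha(\xi)=\|u(t,\xi-t)\|_{L^2_t},\qquad\beta(\xi)=\|F(t,\xi)\|_{L^2_t},\qquad\kappa=\sup_\xi\|F(t,2t-\xi)\|_{L^2_t}.$$
We claim that
$$\|\alpha\|_{L^2}+\|\beta\|_{L^2}+\kappa\le C\sqrt J.\tag{5.2}$$
The bound on $\alpha$ is immediate, and that on $\beta$ follows from (2.3). For $t\in[k\pi,(k+1)\pi]$, (5.1) gives $\|F(t)-F(k\pi)\|_{L^\infty}\le C\int_{k\pi}^{(k+1)\pi}\|y\|$. On this interval $2t-\xi$ runs once around $\mathbb T$. Hence, by (2.3),
$$\int_{k\pi}^{(k+1)\pi}|F(t,2t-\xi)|^2dt\le C\int_{k\pi}^{(k+1)\pi}\|y\|^2dt .$$
Summing over $k$ proves (5.2).

For $0\le t_0\le t_1\le\infty$, with $F(\infty)=0$, (5.1) now yields
$$|F'(t_0,\xi)-F'(t_1,\xi)|\le\alpha(\xi)\big(\|F(\cdot,\xi)\|_{L^2(t_0,t_1)}+\kappa\big).\tag{5.3}$$

**Step 2: A maximal function.** Put
$$o(g,I)=|I|^{-1}\|g-\langle g\rangle_I\|_{1,I},\qquad N(\xi)=\sup_{t\ge0}\,\sup_{I\ni\xi}o(F(t),I).$$
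Since $\varphi_r'$ has mean zero, $|\varphi_r*f|\le CN$. It therefore suffices to prove $\|N\|_{L^1}\le CJ$.

We have $o(g,I)\le\|g'\|_{1,I}$, so (5.3) gives $N\le\mathcal M_1(\alpha(\beta+\kappa))$. By the weak type $(1,1)$ inequality, $N\in L^r$ for all $r<1$.

Fix $I$ and set $\nu=\|N\|_{4/5,I}$. For almost every $\xi\in I$, let $I_k\ni\xi$ be the arc obtained by bisecting $I$ $k$ times. Then
$$o(F(t),I_k)\le\inf_{I_k}N\le\min\big(N(\xi),2^{5k/4}\nu\big)\le2^{11k/12}N(\xi)^{4/15}\nu^{11/15}.$$
Telescoping the means gives $|F(t,\xi)-\langle F(t)\rangle_I|\le2\sum_k|I_k|\,o(F(t),I_k)$. Consequently,
$$\|F(t)-\langle F(t)\rangle_I\|_{3,I}\le C|I|\nu\qquad\text{for all }t.\tag{5.4}$$

**Step 3: A stopping time.** If $\nu=0$, then $o(F(t),I)=0$ for all $t$, so assume $\nu>0$. Fix $t_0\ge0$ and $\varepsilon\in(0,1)$. Let $t_1\ge t_0$ be the first time at which $\|F(t_1)\|_{1,I}\le\varepsilon|I|\nu$. It is finite because $F(t)\to0$.

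For $t_0\le t<t_1$, (5.4) implies $\|F(t)\|_{3,I}\le C\varepsilon^{-1}\|F(t)\|_{1,I}$. Applying Minkowski's inequality twice,
$$\big\|\,\|F\|_{L^2(t_0,t_1)}\big\|_{3,I}\le\Big(\int_{t_0}^{t_1}\|F\|_{3,I}^2\,dt\Big)^{1/2}\le\frac C\varepsilon\Big(\int_{t_0}^{t_1}\|F\|_{1,I}^2\,dt\Big)^{1/2}\le\frac C\varepsilon\|\beta\|_{1,I}.$$
Together with (5.3) and Hölder's inequality, this gives
$$\begin{aligned}o(F(t_0),I)&\le o(F(t_1),I)+\|F'(t_0)-F'(t_1)\|_{1,I}\\&\le2\varepsilon\nu+C\varepsilon^{-1}\|\alpha\|_{3/2,I}\big(\|\beta\|_{1,I}+\kappa\big).\end{aligned}$$
Taking suprema, we obtain
$$N\le2\varepsilon\,\mathcal M_{4/5}N+R,\qquad R=C\varepsilon^{-1}(\mathcal M_{3/2}\alpha)(\mathcal M_1\beta+\kappa).$$
By (5.2) and the maximal theorem, $\|R\|_{L^1}\le CJ/\varepsilon$.

For $r\in[\frac9{10},1)$, the maximal theorem also gives $\int(\mathcal M_{4/5}N)^r\le C\int N^r<\infty$, with $C$ independent of $r$. A fixed small $\varepsilon$ therefore yields $\int N^r\le2\int R^r$ for all these $r$. Letting $r\uparrow1$ proves $\|N\|_{L^1}\le CJ$. $\square$

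### 5.2. Exact changes of the profile

At times in $2\pi\mathbb N$, the profile determines the state in the same way as at time zero. We may therefore concatenate controls defined over whole periods. In the rest of this section, profiles are functions in $W^{1,1}(\mathbb T)$ with any convenient additive constant. We write
$$(g_1\wedge g_2)(\xi,\eta)=g_1(\xi)g_2(\eta)-g_1(\eta)g_2(\xi).$$

**Lemma 5.2.** *Let $F$ be a profile and put $D(\xi,\eta)=|F(\xi)-F(\eta)|$. Let $K\in L^\infty(\mathbb T^2)$ be antisymmetric, with $D\ge2\|K\|_{L^1}$ wherever $K\neq0$, and let $\Phi'(\xi)=\int_{\mathbb T}K(\xi,\eta)\,d\eta$. There is a control on $[0,2\pi]$ taking $F$ to $F+\Phi$ such that*
$$|u|\le4|K|/D,\qquad|y|\le D+\|K\|_{L^1}.$$
*The right sides are evaluated at $(t+x,t-x)$, and $u=0$ where $K=0$.*

**Proof.** Solve the wave equation with the source $v(t,x)=2K(t+x,t-x)$, which is odd in $x$. By (5.1), the final profile is $F+\Phi$, and $\|F'(t)-F'\|_{L^1}\le\|K\|_{L^1}$ throughout the period. Thus $y$ differs from the free wave with profile $F$ by at most $\|K\|_{L^1}$. Where $v\ne0$ we have $|y|\ge D/2$, and we set $u=v/y$ there. $\square$

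The map $(t,x)\mapsto(t+x,t-x)$ preserves the measure of $\mathbb T^2$. The cost of this period can therefore be estimated by integrating in $(\xi,\eta)$. Our first application adds a fundamental mode to an arbitrary profile.

**Lemma 5.3.** *Let $F$ be a nonconstant profile with $\int F\sin\xi\,d\xi\ge0$. Let $s_0\ge0$ and $s_0+\|F'\|_{L^1}\le B$. An admissible control takes $F$ to $F+s_0\sin\xi$ in finitely many periods, at cost at most $CB(1+B)$.*

**Proof.** Consider $\tilde F=F+s\sin\xi$ with $0\le s\le s_0$, shifted to have median zero. Its norm $d=\|\tilde F\|_{L^2}$ is at least $\|F-\langle F\rangle_{\mathbb T}\|_{L^2}>0$, and $\|\tilde F\|_{L^\infty}\le CB$. Suppose that the positive part of $\tilde F$ carries at least half of $d^2$; the other case is symmetric. Then $E=\{\tilde F\ge d/6\}$ satisfies $\int_E\tilde F^2\ge d^2/4$.

Let $\omega_1$ be the probability density proportional to $\tilde F^2\mathbf 1_E$, and let $\omega_2$ be the uniform probability density on $\{\tilde F\le0\}$. For $\delta>0$, write $\delta\cos\xi=g_1+g_2$, where $g_1$ is the restriction to $\{\tilde F\le d/12\}$. Define
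$$K=g_1\wedge\omega_1+g_2\wedge\omega_2+\Big(\int g_1\Big)\,\omega_1\wedge\omega_2 .$$
Then $\int K\,d\eta=\delta\cos\xi$ and $\|K\|_{L^1}\le C\delta$. Wherever one of the three terms is nonzero, $D=|\tilde F(\xi)-\tilde F(\eta)|$ is at least $d/12$ and that term is bounded by $C\delta D^2/d^2$.

Take $\delta\le\theta d^2$, where $\theta=c/(1+B)$ with $c$ small. Lemma 5.2 applies and gives $|u|\le C\theta D\le M$. It increases $s$ by $\delta$ at cost at most $Cd^2$. Use $\delta=\theta d^2$ in all steps except the last. Since $d$ is bounded below, we reach $s_0$ in finitely many steps, at total cost at most $Cs_0/\theta+CB^2$. $\square$

The next lemma allows larger changes where the profile oscillates strongly. Let $\mathcal P$ be a finite partition of $\mathbb T$ into arcs, with adjacent lengths differing by a factor of at most two. For $\tau>0$, put
$$h=\frac\tau{|I|}\ \text{ on }I\in\mathcal P,\qquad b=\sum_{I\in\mathcal P}\frac\tau{|I|}.\tag{5.5}$$
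Then $\tau/2\pi\le h\le b$ and $\|h\|_{L^2}^2=\tau b$. We call $F$ *balanced* if $\|F\|_{L^2}\le200\|h\|_{L^2}$ and, for every $I\in\mathcal P$, each of the three sets
$$I^0=I\cap\{|F|\le h\},\qquad I^\pm=I\cap\{\pm F\ge20h\}$$
has measure at least $10^{-4}|I|$.

**Lemma 5.4.** *Let $F$ be balanced and $B\ge b$. If $\Phi$ is Lipschitz, $|\Phi|\le h/4$ and $|\Phi'|\le h^2/(4\tau)$, then an admissible control takes $F$ to $F+\Phi$ in a finite, positive number of periods, at cost at most $C(1+B)b$.*

**Proof.** The obstacle is that $\Phi'$ need not vanish near the zeros of $F$. We avoid it by temporarily raising or lowering the profile.

Define $\Phi_-$ to vanish at the endpoints of every $I\in\mathcal P$, with
$$\Phi_-'=\Phi'\mathbf 1_{\{F<-h\}}-\frac{\mathbf 1_{I^0}}{|I^0|}\int_{I\cap\{F<-h\}}\Phi'\qquad\text{on }I .$$
Let $\Phi_+=\Phi-\Phi_-$. Since $\int_I|\Phi'|\le h/4$, we have $|\Phi_-|\le h/2$ and $|\Phi_+|\le3h/4$. Moreover, $\Phi_+'$ vanishes on $\{F<-h\}$ and $\Phi_-'$ vanishes on $\{F>h\}$.

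Define continuous functions $\Theta_\pm$ that equal $6\tau/|I|$ at the left endpoint of each $I$, with derivative constant on $I^\pm$ and zero on the rest of $I$. The condition on adjacent lengths gives $3h\le\Theta_\pm\le12h$. The derivatives of $\Phi_\pm$ and $\Theta_\pm$ are all bounded by $Ch^2/\tau$.

Starting from $F$, add successively the six increments
$$\Theta_+,\quad\Phi_+,\quad-\Theta_+,\quad-\Theta_-,\quad\Phi_-,\quad\Theta_- .$$
Every profile $\tilde F$ on the resulting polygonal path satisfies $|\tilde F-F|\le13h$, so $\pm\tilde F\ge h$ on $I^\pm$. On the second segment, $\tilde F\ge h$ wherever $F\ge-h$. On the fifth, $\tilde F\le-h$ wherever $F\le h$.

Thus, while we add any one of the first three increments $\Psi$,
$$\tilde F\ge h\ \text{ where }\Psi'\ne0,\qquad\tilde F\le0\ \text{ on }Z=\bigcup_II^- .$$
For the last three, the same holds for $-\tilde F$ with $Z=\bigcup_II^+$. In both cases $|Z|\ge2\pi\cdot10^{-4}$.

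Divide each segment into $m$ equal steps, and in each step use
$$K=\frac1m\,\Psi'\wedge\frac{\mathbf 1_Z}{|Z|}.$$
Then $\int K\,d\eta=\Psi'/m$ and $\|K\|_{L^1}\le Cb/m$, while $|\tilde F(\xi)-\tilde F(\eta)|\ge\tau/2\pi$ wherever $K\neq0$. Since $\tau\le2\pi B$, we can choose $m$ with
$$C_2(1+B)\le m\tau\le(C_2+2\pi)(1+B).$$
For a sufficiently large constant $C_2$, we have $2\|K\|_{L^1}\le\tau/2\pi$, and Lemma 5.2 gives
$$|u|\le\frac{C}{m\tau}\big(h(t+x)+h(t-x)\big)\le M .$$
Each period costs at most $C\|h\|_{L^2}^2=C\tau b$. There are $6m$ periods, which proves the bound. $\square$

### 5.3. Sufficiency

**Proof of the upper bound in Theorem 5.1.** Let $0\ne f\in\mathcal H^1$ and $F'=f/2$. Since $V(-z_0)=V(z_0)$, we may assume $\int F\sin\xi\,d\xi\ge0$.

**Step 1: Decomposition of the profile.** For a dyadic arc $I$ of $\mathbb T$, let $3I$ be its union with its two neighbors of the same length. Integrate the atoms of $f$ and group them by position and size. Up to a constant, this gives $F=\sum_IF^I$, with $F^I$ supported in $3I$ and
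$$|F^I|\le\sigma_I,\qquad|(F^I)'|\le\frac{\sigma_I}{|I|},\qquad\sum_I\sigma_I\le C\|f\|_{\mathcal H^1}.$$
Define
$$\rho_I=1000\,|I|\sum_{I'\subset3I,\ |I'|\le|I|}\sigma_{I'}\Big(\frac{|I'|}{|I|}\Big)^{1/2}.$$
Each $I'$ occurs for at most three arcs $I$ of each generation. Hence
$$\sigma_I\le\frac{\rho_I}{1000|I|},\qquad\sum_I\frac{\rho_I}{|I|}\le C\|f\|_{\mathcal H^1}.\tag{5.6}$$
If a dyadic arc $\tilde I$ of length $2|I|$ contains or touches $I$, then $3I\subset3\tilde I$, and so
$$\rho_{\tilde I}\ge\sqrt2\,\rho_I.\tag{5.7}$$

**Step 2: The partitions.** Put $\tau_k=2^{-k/2}\rho_{\mathbb T}$. Call $I$ *active at step $k$* if $\rho_I>\tau_k$. By (5.6) there are finitely many active arcs, and by (5.7) their ancestors are active. The maximal inactive arcs thus form a finite partition $\mathcal P_k$, with $\mathcal P_0=\{\mathbb T\}$.

Adjacent arcs of $\mathcal P_k$ differ in length by a factor of at most two. Indeed, suppose that $I,I'\in\mathcal P_k$ are adjacent and $|I'|\ge4|I|$. The parent of $I$ is active and touches a dyadic subarc of $I'$ of length $4|I|$. By (5.7) this subarc is active, and hence so is $I'$, a contradiction.

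By (5.7), the children of an arc that is inactive at step $k$ are inactive at step $k+1$. So $\mathcal P_{k+1}$ is obtained by bisecting some arcs of $\mathcal P_k$ once, and these are exactly the newly active arcs.

Let $h_k,b_k$ be given by (5.5) for $\mathcal P_k,\tau_k$. For $k\ge1$ every arc of $\mathcal P_k$ has an active parent. Therefore
$$B:=\sum_kb_k\le\frac{\tau_0}{2\pi}+4\sum_I\frac1{|I|}\sum_{k:\,\tau_k<\rho_I}\tau_k\le C\|f\|_{\mathcal H^1}.\tag{5.8}$$

**Step 3: The remainders.** Let $R_k$ be the sum of the $F^{I'}$ over arcs inactive at step $k$, and let $R_k^*$ be the corresponding sum of $|F^{I'}|$. Then $R_0=F$.

Fix $I\in\mathcal P_k$. By (5.6), inactive arcs longer than $I$ contribute at most $3h_k/1000$ to $R_k^*$ at each point of $I$. All other contributing arcs lie in $3I$, and satisfy $\|F^{I'}\|_{2,I}\le\sigma_{I'}(3|I'|/|I|)^{1/2}$. Since $\rho_I\le\tau_k$, these norms sum to at most $\sqrt3\,h_k/1000$. Thus
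$$\|R_k^*\|_{2,I}\le h_k/200.\tag{5.9}$$

The difference $R_k-R_{k+1}$ involves only arcs $I'\in\mathcal P_k$. If $3I'$ overlaps $I$, then $|I'|\ge|I|/2$ by Step 2. Summing over generations and using $\sigma_{I'}\le\tau_k/|I'|$, we obtain
$$|R_k-R_{k+1}|\le Ch_k,\qquad|(R_k-R_{k+1})'|\le Ch_k^2/\tau_k.\tag{5.10}$$

**Step 4: The auxiliary oscillations.** On each $I\in\mathcal P_k$, let $\vartheta$ run linearly from $0$ to $2\pi$, and set $W_k=100h_k\sin\vartheta$. This defines a Lipschitz function on $\mathbb T$, and $W_k-W_{k+1}$ satisfies the bounds in (5.10). We claim that
$$F_{k,s}=(1-s)(W_k+R_k)+s(W_{k+1}+R_{k+1}),\qquad0\le s\le1,$$
is balanced with respect to $\mathcal P_k,\tau_k$.

On $I$, the function $((1-s)W_k+sW_{k+1})/h_k$ equals
$$100\big((1-s)\sin\vartheta+\sqrt2\,s\sin2\vartheta\big)\quad\text{or}\quad100\big(1-s+s/\sqrt2\big)\sin\vartheta,$$
according to whether or not $I$ is bisected. In both cases it is odd in $\vartheta$, has root mean square between $50$ and $100$, and has Lipschitz constant at most $300$. Each of the sets where it is at least $21$, at most $-21$, or at most $\frac12$ in absolute value therefore occupies a fraction at least $5\cdot10^{-4}$ of $I$.

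The rest of $F_{k,s}$ is bounded by $R_k^*$. By (5.9) and Chebyshev's inequality, $R_k^*>h_k/2$ on a fraction at most $10^{-4}$ of $I$. This proves the three measure conditions, and (5.9) also gives the required $L^2$ bound.

**Step 5: The control.** We have $W_0=(50\tau_0/\pi)\sin\xi$. Lemma 5.3 takes $F$ to $W_0+R_0$ at cost at most $C\|f\|_{\mathcal H^1}(1+\|f\|_{\mathcal H^1})$.

For each $k$, divide the segment $s\mapsto F_{k,s}$ into a fixed number of equal parts, so that each increment meets the hypotheses of Lemma 5.4. That lemma takes $W_k+R_k$ to $W_{k+1}+R_{k+1}$ at cost at most $C(1+B)b_k$.

Every stage lasts at least one period, so the concatenation is an admissible control on $(0,\infty)$. Its cost satisfies the required bound by (5.8). Lemma 2.1 provides an optimal control. $\square$

**Remark 5.5.** Since $L^2(\mathbb T)\subset\mathcal H^1$, every finite-energy state of the string has finite value, in contrast with Theorem 4.4. Integrability of the slope and velocity is not enough. For example, let $y_0=0$ and let $y_1\ge0$ be integrable with compact support in $(0,\pi)$. Functions in $L\log L$ belong to $\mathcal H^1$, and a function in $\mathcal H^1$ is locally in $L\log L$ on any open arc where it is nonnegative [17, Chapter III]. Hence $V(0,y_1)<\infty$ exactly when $\int y_1\log(2+y_1)\,dx<\infty$.

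## 6. Conclusion

Without damping, the critical Sobolev regularity for finite cost is that of the energy space, on every bounded domain. At this regularity, dyadic $\ell^1$ summability always suffices, and on boxes of dimension at least two no larger summability exponent does. For the string, the domain of the value function is exactly described by the Hardy space.

We have not determined the exact domain of $V$ for $n\ge2$, nor whether Theorem 4.4 extends to all domains in those dimensions. Optimality conditions for the minimizers obtained here also remain to be derived.
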